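# Learning Under Triage with Noisy Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that shares its workload with human experts can be trained by alternation: give the experts the samples on which they beat the model by the most, refit the model on the rest, and repeat. Every step lowers the training loss, but the number of steps has been left open. In this work, we ask whether the randomness of the experts' own errors makes training fast when the features, the labels and the model class are arbitrary. We first show that it replaces the exponent of the trivial bound by its square root. Up to polynomial factors, training on $n$ samples takes at most $4^{\sqrt n}$ steps in expectation, and at most $2^{O(\sqrt{d\log n})}$ for Lipschitz losses with $d$ parameters. Then, we show that the square root cannot be improved. Training can take $2^{\Omega(\sqrt n)}$ steps for ordinary least squares, and $2^{\Omega(\sqrt{d\log(2n/d)})}$ steps for strongly convex losses with condition number two. In both cases, the training procedure itself measures the experts' errors and stores them in the model.

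## 1 Introduction

Under algorithmic triage, a predictive model handles some instances and human experts handle the others (Raghu et al., 2019; De et al., 2020; Mozannar and Sontag, 2020). The best model depends on which instances it keeps, and the best division of the instances depends on the model.

Okati, De and Gomez-Rodriguez (2021) resolve this circularity by alternation. They show that the best triage policy for a fixed model thresholds the difference between the model loss and the human loss. Their algorithm alternates between this policy and a refitted model, and they prove that the loss decreases along the way. They leave the rate of convergence for future work.

Their setting has a feature that related procedures, such as trimmed regression or $k$-means, lack: it comes with its own noise. Experts disagree, so the human loss recorded for each sample is random. Noise often makes local search fast. However, this noise never enters the problem that the model solves. It only shifts one threshold per sample. *Is expert noise alone enough to make learning under triage converge quickly?*

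**Our contributions.** We determine, up to a constant factor in the exponent, how many steps the alternation can take when only the human losses are random. Suppressing factors polynomial in the number of samples $n$, the scale of the loss and the inverse noise level, we find the following:

I. If the model class induces $G$ threshold policies, the expected number of steps is at most $4^{\sqrt{\log_2 G}}$, whereas counting policies gives $G$. This is at most $4^{\sqrt n}$ for every model class and every level of triage.

II. For ordinary least squares, the loss can stay above four times its final value for $2^{\Omega(\sqrt n)}$ steps.

III. Strong convexity and smoothness, which Okati et al. assume in their convergence theorem, do not help. With $d$ parameters and $\log n\le d\le n^{0.99}$, the worst expected number of steps is $2^{\Theta(\sqrt{d\log n})}$.

Both lower bounds hold for the run that starts from full automation.

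**Further related work.** Later theory on deferral has studied sample complexity (Charusaie et al., 2022) and the hardness of global optimization (Mozannar et al., 2023). Without a budget, our procedure is alternating minimization for a sum of clipped losses (Barratt et al., 2020). With zero human losses, it is iterative trimming, whose known fast rates rely on assumptions about the features (Shen and Sanghavi, 2019).

Our work is a smoothed analysis (Spielman and Teng, 2004) in the bounded-density model of Beier and Vöcking (2006). Polynomial or quasi-polynomial smoothed bounds are known for $k$-means (Arthur et al., 2011), local Max-Cut (Etscheid and Röglin, 2017) and other local search problems (Giannakopoulos et al., 2022). These perturb all data points or all cost coefficients. Here, the objective is an unperturbed, possibly very complicated function of the policy plus a random linear term. We borrow from Etscheid and Röglin the idea of extracting linearly independent small improvements from a long run.

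The closest result is due to Michel and Scott (2024), who find improving sequences of length $2^{\Omega(\sqrt n)}$ for 3-FLIP on Max-Cut with random weights. They tune about $\sqrt n$ vertices to about $\sqrt n$ bits each and then run a counter, and our lower bounds share this outline. However, their sequence is chosen with knowledge of the weights, the greedy rule avoids it, and they give no matching upper bound. Our procedure has no choices to make, so it must discover the noise by itself. Our counter follows the recursive designs of Haken and Luby (1988) and Vattani (2011).

## 2 Alternating Minimization under Triage

Consider $n$ training samples. Let $\ell_i(m)\ge0$ be the loss of a model $m\in\mathcal M$ on sample $i$, and let $\eta_i\ge 0$ be the human loss. Given a level of triage $b\in(0,1]$, set $k=\lfloor bn\rfloor$. A triage policy is a vector $\pi\in\{0,1\}^n$ with at most $k$ ones. It *defers* sample $i$ if $\pi_i=1$ and *keeps* it otherwise. The training loss is
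$$L(\pi,m)=\sum_{i=1}^n\big[(1-\pi_i)\,\ell_i(m)+\pi_i\,\eta_i\big].$$

For a fixed model, the optimal policy $\pi^*(m)$ defers the samples whose *score* $\ell_i(m)-\eta_i$ is positive, or the $k$ with the largest scores if there are more than $k$. For a fixed policy, the *fitted model* $m[\pi]$ minimizes the total loss on the kept samples. We assume a minimizer exists and is selected by a fixed rule that ignores $\eta$. For least squares, $\ell_i(\theta)=(y_i-x_i\cdot\theta)^2$, we take the minimizer of least norm.

Starting from full automation, the procedure is
$$\pi^0=0,\qquad m^t=m[\pi^t],\qquad \pi^{t+1}=\pi^*(m^t).\tag{1}$$
This is the finite-sample form of the scheme in the convergence theorem of Okati et al., where each refit is exact. We write $L_t=L(\pi^t,m^t)$ and let $T$ be the first $t$ with $\pi^{t+1}=\pi^t$. Logarithms are in base two.

We assume the $\eta_i$ are independent, with densities bounded by $\phi$. Nothing else is random. We also let $R$ be any constant with $L_1\le R$ almost surely. The loss $L_0$ under full automation is always a valid choice.

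Almost surely, the scores of every fitted model are distinct and nonzero. Hence $L_0>L_1>\dots>L_T$, and the policies $\pi^0,\dots,\pi^T$ are distinct.

## 3 On the Interplay Between Expert Noise and Convergence

Every policy $\pi^t$ with $t\geq1$ belongs to the set of threshold rules
$$\mathcal G=\Big\{\big(\mathbb 1[\ell_i(m)-\eta_i>\tau]\big)_{i\le n}\;:\;m\text{ a fitted model},\ \tau\ge0\Big\}.$$
Therefore $\mathbb E[T]\le G$, where $G=\mathbb E|\mathcal G|$. Our first result improves on this bound without any assumption on the model class. All proofs are in Appendix A.

**Theorem 1.** *Let $g=\max\{2,\log G\}$. Then*
$$\mathbb E[T]\le 2^{\sqrt g}+4n(n+1)\,\phi R\;4^{\sqrt g}.$$

Informally, a run of length $T$ needs about $\log T$ samples to sit at their thresholds at the same time, each to about $\log T$ bits of precision. The current policy carries only about $g$ bits of information about the noise, so $(\log T)^2$ cannot be much larger than $g$.

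The next proposition bounds $G$ in the main cases.

**Proposition 2.** *We always have $G\le2^n$. Moreover:*

*(i) For least squares with $d<n$ features, $G\le(8en/(d+1))^{d+1}$.*

*(ii) Suppose the fitted parameters lie in a ball of radius $D$ in $\mathbb R^d$, on which every $\ell_i$ is $H$-Lipschitz and at most $B$. Then $G\le e^2(1+4n\phi HD)^d(1+n\phi B)$.*

In both cases, if $\phi,R,H,D,B$ are polynomial in $n$, then
$$\mathbb E[T]\le n^{O(1)}\,2^{O\left(\sqrt{\min\{n,\;d\log n\}}\right)}.\tag{2}$$
In particular, the expected number of steps is polynomial whenever $d=O(\log n)$. No convexity is needed.

## 4 How To Undo Expert Noise

In this section, we show that the square root in Theorem 1 is necessary. Both constructions use a counter whose weights form a Gram matrix, which allows refitting to simulate it.

**Lemma 3.** *Let $\kappa=10^{-60}$, $J\ge1$ and $N=5J+2$. There are linearly independent vectors $w_1,\dots,w_N\in\mathbb R^N$ with Gram matrix $W$, thresholds $\tau_u\in[-1,1]$ and an index $o$, such that the iteration*
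$$s^0=0,\qquad s^{t+1}_u=\mathbb 1\big[(Ws^t)_u>\tau_u\big]$$
*satisfies the following for all $u$ and $t$:*

*(a) $\kappa^J\le\sum_v|W_{uv}|\le1$;*

*(b) $|(Ws^t)_u-\tau_u|\ge\kappa\sum_v|W_{uv}|$;*

*(c) $s^t_o=\mathbb 1[t\ge t^*]$, for some finite $t^*\ge2^J$.*

The counter needs its $O(J)$ thresholds to be correct to $O(J)$ bits, and expert noise destroys this precision. However, each triage decision compares a human loss with a number produced by the model. With $O(J^2)$ further samples, these comparisons become a binary search that restores the thresholds. This is possible within least squares.

**Theorem 4.** *There are absolute constants $c,\nu,d_0>0$ with the following property. For every $b\in(0,1]$ and all $n,d$ with $d_0\le d\le k=\lfloor bn\rfloor$, there is a least squares problem with $n$ samples and $d$ features such that, if the $\eta_i$ are uniform on $[1,1+\nu]$, then $L_1\le2n$ and, with probability at least $0.99$,*
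$$L_t\ge0.9\,k\quad\text{for all }t\le2^{c\sqrt d},\qquad\text{whereas}\qquad L_T\le0.2\,k.$$

For fixed $b$ and $d=k$, this matches Theorem 1 up to the constant in the exponent. It also shows that the slow steps matter, since most of the loss disappears only after them. For comparison, if all $\eta_i$ equal $1$, the search is unnecessary and the same counter runs for $2^{\Omega(d)}$ steps. The square root is therefore due to the noise.

The data in Theorem 4 are very badly scaled, so one might hope that good conditioning restores fast convergence. Our last result rules this out.

**Theorem 5.** *Fix $b\in(0,1)$. There is $c>0$ with the following property for all large $n$ and all $d$ with $\log n\le d\le n$. There are $\Lambda>0$, $\nu\ge c/n^2$ and smooth losses $\ell_i:\mathbb R^d\to[0,\infty)$ with $\Lambda I\preceq\nabla^2\ell_i\preceq2\Lambda I$ such that, if the $\eta_i$ are uniform on $[0,\nu]$, then almost surely*
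$$T\ge2^{c\sqrt{d\log(2n/d)}}.$$
*Moreover, $1/\Lambda$, $R$ and the constants $H,D,B$ of Proposition 2 are polynomial in $n$.*

This matches Eq. 2, up to the constant in the exponent, when $d=\Theta(n)$ and when $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

## 5 Conclusions

We have shown that expert noise shortens the longest runs of learning under triage from $2^{\Theta(n)}$ to $2^{\Theta(\sqrt n)}$ steps, and no further, even for least squares or well-conditioned losses.

Several questions remain. We have not determined the constant in the exponent. For least squares with $d\ll n$, the exponents of our bounds differ by a factor of order $\sqrt{\log(n/d)}$. Our hard instances are adversarial and their noise is small: a tiny constant in Theorem 4 and of order $n^{-2}$ in Theorem 5. We do not know whether least squares with bounded features and a ridge penalty can be slow. Finally, our results concern exact refits, and it would be interesting to extend them to the minibatch implementation of Okati et al.

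## A Proofs

### Proof of Theorem 1

*Elementary moves.* Write $\pi^{t+1}-\pi^t$ as a sum of *moves* $e_i-e_j$, $e_i$ and $-e_j$ with disjoint supports, pairing as many newly deferred samples with newly kept samples as possible. There are $M=n(n+1)$ possible moves.

For each move $v$ in the sum, $\pi^{t+1}-v$ is a feasible policy. Indeed, only $v=-e_j$ could violate the budget, and this move occurs only if $\pi^{t+1}$ defers fewer samples than $\pi^t$. Since $\pi^{t+1}$ is optimal for $m^t$, each gain $\langle v,\ell(m^t)-\eta\rangle$ is nonnegative. The gains add up to $L(\pi^t,m^t)-L(\pi^{t+1},m^t)$, so
$$0\le\langle v,\ell(m^t)-\eta\rangle\le L_t-L_{t+1}.\tag{3}$$

*A slow window.* Fix an integer $r\ge2$ and $\epsilon>0$, and suppose $T\ge2^{r-1}+R/\epsilon$. We claim that some $s$ with $1\le s\le T-2^{r-1}$ satisfies
$$L_s-L_{s+u}\le u\epsilon\qquad\text{for }u=1,\dots,2^{r-1}.\tag{4}$$
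Otherwise, start at $s=1$ and repeatedly jump to an $s+u$ that violates Eq. 4. We arrive at some $s'\in(T-2^{r-1},T]$ with $L_1-L_{s'}>(s'-1)\epsilon\ge R$, which is impossible.

*Independent moves.* List the moves made from time $s$ onward in order, and select each one that is not in the span of the earlier ones. An affine space of dimension $j$ contains at most $2^j$ points of $\{0,1\}^n$, since it projects injectively onto some $j$ coordinates. The policies $\pi^s,\dots,\pi^{s+2^{r-1}}$ are distinct, so at least $r$ moves are selected.

Let $v_1,\dots,v_r$ be the first $r$ of them, where $v_j$ belongs to the step from $t_j$ to $t_j+1$. Then
$$\pi^s,\dots,\pi^{t_j}\in\pi^s+\operatorname{span}(v_1,\dots,v_{j-1}),\tag{5}$$
so $t_j+1-s\le2^{j-1}$. By Eqs. 3 and 4,
$$\langle v_j,\ell(m[\pi^{t_j}])-\eta\rangle\in[0,2^{j-1}\epsilon]\qquad\text{for }j=1,\dots,r.\tag{6}$$

*Union bound.* Fix one of the at most $M^r$ independent tuples $(v_1,\dots,v_r)$. Choose a set $I$ of $r$ coordinates on which these vectors form a nonsingular matrix, and condition on $(\eta_i)_{i\notin I}$. This determines the set $\mathcal G_{-I}$ of restrictions of members of $\mathcal G$ to the coordinates outside $I$.

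There are now at most $2^r|\mathcal G_{-I}|$ candidates for $\pi^s$. Given $\pi^s$, Eq. 5 leaves at most $2^{j-1}$ candidates for $\pi^{t_j}$. None of these lists depends on $(\eta_i)_{i\in I}$. A nonsingular integer matrix has determinant at least one in absolute value. Hence, for fixed candidates, Eq. 6 has conditional probability at most $\prod_j\phi2^{j-1}\epsilon$. Since $\mathbb E|\mathcal G_{-I}|\le G$,
$$\Pr\big[T\ge2^{r-1}+R/\epsilon\big]\le G\,\big(2M\phi\epsilon\,2^{r-1}\big)^r.$$

Take $r=\lceil\sqrt g\rceil$, so that $G^{1/r}2^{r-1}\le4^{\sqrt g}$. With $A=2M\phi R\,4^{\sqrt g}$, we obtain $\Pr[T\ge2^{r-1}+x]\le(A/x)^r$ for all $x>0$. Integrating gives $\mathbb E[T]\le2^{r-1}+2A$. ∎

### Proof of Proposition 2

The bound $2^n$ is immediate.

(i) By Warren (1968), $n$ real polynomials of degree at most $q$ in $p\le n$ variables realize at most $(4eqn/p)^p$ sign patterns in $\{\pm1\}^n$. Apply this to the quadratics $\ell_i(\theta)-\eta_i-\tau$ in $(\theta,\tau)$. Increasing $\tau$ slightly removes any zeros without changing the threshold rule.

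(ii) It suffices to consider $\tau\in[0,B]$. Let $\omega=1/(2n\phi)$. Cover the parameter ball by $(1+2HD/\omega)^d$ balls of radius $\omega/H$, and cover $[0,B]$ by at most $1+B/(2\omega)$ intervals of radius $\omega$. On each product cell, $\ell_i(\theta)-\tau$ ranges within an interval of length $4\omega$. The $i$-th bit is constant on the cell unless $\eta_i$ lies in that interval. These events are independent, and each has probability at most $2/n$. So a cell contributes at most $(1+2/n)^n\le e^2$ rules in expectation. ∎

### Proof of Lemma 3

*Construction.* Let $\lambda=10^{-4}$. We call the coordinates *units*, and use the same symbol for a unit and its value. Each unit $u$ has a rank $\iota(u)$ and a list of inputs $\sum_vA_{uv}v$ of lower rank. They are given in the table, where $1\le j\le J$ and the terms $f_0,p_0$ are omitted.

| unit | rank | inputs | $\tau_u/W_{uu}$ | intended next value |
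|---|---|---|---|---|
| $a_1$ | $1$ | none | $-1$ | $1$ |
| $e_j$ | $5j-3$ | $4a_j$ | $2$ | $a_j$ |
| $p_j$ | $5j-2$ | $4a_j+4e_j$ | $8-4\lambda^2+\lambda^{14}/2$ | $a_j\wedge e_j\wedge(p_j\vee f_{j+1})$ |
| $q_j$ | $5j-1$ | $4a_j+4p_j$ | $6$ | $a_j\wedge p_j$ |
| $a_{j+1}$ | $5j$ | $8a_j-4p_j+4q_j$ | $6$ | $a_j\wedge(\neg p_j\vee q_j)$ |
| $f_j$ | $5j+1$ | $4a_j+4q_j+4a_{j+1}+f_{j-1}+\lambda^6p_{j-1}$ | $12+\lambda^5/2$ | $a_j\wedge q_j\wedge a_{j+1}\wedge f_{j+1}$ |
| $f_{J+1}$ | $5J+6$ | $4a_{J+1}+f_J+\lambda^6p_J$ | $3$ | $a_{J+1}$ |

Set $W_{uu}=\lambda^{\iota(u)}$ and, for each input $v$ of $u$, set $W_{uv}=W_{vu}=A_{uv}W_{uu}$. All other entries are zero.

The coefficients entering a unit have total absolute value at most $16$, and those leaving it at most $28$. After $W$ is normalized to unit diagonal, its off-diagonal absolute row sums are at most $44\sqrt\lambda<1$. So $W$ is positive definite, and it is the Gram matrix of independent vectors. Moreover, $\lambda^{5J+6}\le\sum_v|W_{uv}|\le18W_{uu}\le 1$, which gives (a).

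*Invariants.* The intended rules preserve the following relations for $1\le j\le J$, all of which hold at $s=0$:
$$q_j\le p_j\le e_j,\qquad e_j\wedge\neg p_j\le a_{j+1},\qquad f_j\le q_j\wedge a_{j+1}\wedge f_{j+1}.\tag{7}$$
To check this, denote next values by primes. First, $q_j'=a_j\wedge p_j\le p_j'\le a_j=e_j'$. Second, if $e_j'=1$ and $p_j'=0$, then $a_j=1$ and $p_j=0$, so $a_{j+1}'=1$. Third, if $f_j'=1$, then $a_j=q_j=p_j=a_{j+1}=f_{j+1}=1$, so $q_j'=a_{j+1}'=1$. Also $f_{j+1}'=1$, by the third relation for $j+1$, or directly if $j=J$.

*The thresholds implement the rules.* Call $(Ws)_u/W_{uu}$ the *field* of $u$. It equals the value of $u$, plus its inputs, plus a contribution of size at most $28\lambda$ from units of higher rank. By inspection, in any state satisfying Eq. 7, the field is on the intended side of the threshold by at least $1/2$, except in two cases.

- The unit is $p_j$, with $a_j=e_j=1$ and $p_j=0$. Then $q_j=0$ and $a_{j+1}=1$, so the field is $8-4\lambda^2+\lambda^{14}f_{j+1}$.
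- The unit is $f_j$ with $j\le J$, $a_j=q_j=a_{j+1}=1$ and $f_j=0$. Then $f_{j-1}=0$, so the field is $12+\lambda^5f_{j+1}+\lambda^6p_{j-1}$.

In both cases the next value is $f_{j+1}$, as intended, with margin at least $\lambda^{14}/2\ge18\kappa$. This gives (b).

*Running time.* Let $D_{J+1}=1$ and $D_j=2D_{j+1}+5$. We claim that, if $a_j$ turns on at time $t$, then, for as long as it stays on, $f_j$ is off at times $t,\dots,t+D_j-1$ and on at time $t+D_j$. This is clear for $j=J+1$.

For $j\le J$, the units $e_j,p_j,q_j,a_{j+1},f_j$ are all off at time $t$. The units $e_j$ and $a_{j+1}$ turn on at $t+1$. By induction, $f_{j+1}$ is then off until it turns on at $t'=t+1+D_{j+1}$. Next, $p_j$ turns on at $t'+1$. At $t'+2$, the unit $q_j$ turns on and $a_{j+1}$ turns off. At $t'+3$, the unit $a_{j+1}$ turns on again and stays on. By induction, $f_{j+1}$ is off from $t'+3$ until it turns on at $t'+3+D_{j+1}$. So $f_j$ first turns on at $t'+4+D_{j+1}=t+D_j$.

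Finally, $a_1$ turns on at time $1$, so $o=f_1$ turns on at time $1+D_1\ge2^J$. It stays on by Eq. 7. ∎

### Proof of Theorem 4

We identify a sample with its residual $y_i-x_i\cdot\theta$, which can be any affine function of $\theta$. We make $n-k$ residuals identically zero. These samples are never deferred, so the budget never binds. Hence $L_1\le\sum_i\eta_i\le2n$ and, barring ties, a sample is kept exactly when its absolute residual is below $\sqrt{\eta_i}\in[1,1+\nu]$. We write $S^t$ for the set kept by $\pi^t$.

Take the counter of Lemma 3. Let $P=O(J)$ be the least integer with $2^{-P/2}\le\kappa^{J+1}/20$, and set
$$\nu=\kappa/20,\qquad\delta_j=2\nu\,2^{-j},\qquad\mu_j=2\nu\,2^{-j/2},\qquad\epsilon^2=\mu_P/10.$$
Then $\delta_P\le\epsilon^2\kappa^{J+1}/2$ and $4N\epsilon^2<1$. Let $K$ be a large number, fixed at the end.

*Construction.* The parameters are:

- a clock $\gamma_1,\dots,\gamma_{4P+2}$, where we also write $\gamma_0=1$;
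- *dials* $\beta_{uj},\rho_{uj},\zeta_u$ for $u\le N$ and $1\le j\le P$;
- a vector $z\in\mathbb R^N$ and a scalar $\omega$.

Each $\gamma_t$ has a *tick* sample $\frac12(1-\gamma_t)+(1-\gamma_{t-1})$ and a *pin* sample $K(1-\gamma_t)$. Each coordinate $z_i$ has an *anchor* sample with residual $z_i$. Each $u$ has a *unit* sample
$$r_u=1+2\nu-\sum_j\delta_j\beta_{uj}+\sum_j\mu_j\rho_{uj}+\epsilon^2\tau_u\zeta_u-\epsilon\,w_u\cdot z .$$

For a dial $x$, a *spring to $y$* is a sample $(x-y)/10$, and a *pin at $y$* is a sample $K(x-y)$. To *release a sample at time $t$* means to add $10(1-\gamma_t)$ to its residual, inside the factor $K$ for a pin. Every dial has a permanent spring to $0$. In addition, for each $u$ and each *round* $j\le P$, with $t=4j-3$, we release:

| time | samples |
|---|---|
| $t$ | a spring to $2$ on $\beta_{uj}$ |
| $t+2$ | a pin at $1$ and a spring to $-2$ on $\beta_{uj}$; a spring to $2$ on $\rho_{uj}$ |
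| $t+3$ | a spring to $-2$ on $\rho_{uj}$ |
| $t+4$ | pins at $0$ on $\beta_{uj}$ and on $\rho_{uj}$ |

On each $\zeta_u$, we release a spring to $2$ at time $4P+1$ and a pin at $1$ at time $4P+2$.

Choose $w^*$ with $w^*\cdot w_v=\mathbb 1[v=o]$. At time $4P+2$ we release a *trigger* sample $\frac12(1-\omega)+(1-w^*\cdot z/\epsilon)$. We also reserve one *balancing* sample.

So far there are $O(J^2)$ parameters and $n_0=O(J^2)$ nonzero samples. Choose $J=\Theta(\sqrt d)$ so that both numbers are at most $d/10$, and pad with unused parameters. The remaining $k-n_0\ge0.9k$ samples are *payoff* samples with residual $2(1-\omega)$.

The balancing sample has label $Y$ and feature vector $-\sum_iy_ix_i/Y$, where the sum is over all other samples. Then $\theta^0=0$. If $Y$ is large enough, given $K$, this sample is deferred at $\theta^0$ and at each of the finitely many models fitted without it. We ignore it from now on.

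*The ideal run.* We first take $K=\infty$. This means that a pin is kept exactly when its residual is zero, and a kept pin acts as an equality constraint. A pinned parameter then stays pinned.

Along with the analysis below, we verify by induction on $t$ that $\gamma_s=\mathbb 1[s\le t]$ at time $t$. We also verify that $S^{t+1}$ contains all anchors, all permanent springs, all springs released by time $t$, and no sample released later.

For the clock, note that $S^{t+1}$ contains the ticks up to $t+1$ and the clock pins up to $t$. The parameter $\gamma_{t+1}$ occurs in only one kept sample, its tick, so it becomes $1$. Later clock parameters occur in no kept sample, so they stay $0$. Likewise, $\omega=0$ and the payoff samples are deferred until the trigger is kept.

Let $U$ be the set of units kept in the current fit. The *nominal value* $\bar x\in\{0,1\}$ of a dial is its pinned value if it is pinned, and otherwise the mean target of its $n_x\ge1$ kept springs. Let $\alpha_x$ be the coefficient of $x$ in its unit $r_u$. The normal equations for $z$ and for the unpinned dials give
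$$z=\epsilon\sum_{v\in U}r_vw_v,\qquad x=\bar x-\frac{100\,\alpha_x}{n_x}\,r_u\,\mathbb 1[u\in U].\tag{8}$$
Let $\bar r_u$ be the value of $r_u$ at the nominal dials and $z=0$. Substituting Eq. 8 yields
$$r_u=\bar r_u-C_ur_u\mathbb 1[u\in U]-\epsilon^2\sum_{v\in U}W_{uv}r_v,\qquad0\le C_u\le100\sum_{x\text{ unpinned dial of }u}\alpha_x^2.$$

Suppose the dials of all rounds before $j$ are pinned. Then $C_u\le500\mu_j^2\le\mu_j/10$ and $\epsilon^2\le\mu_j/10$. At most one $\bar\rho_{uj}$ is nonzero for each $u$, so $|\bar r_u-1|\le5\nu$. It follows that $\max_u|r_u|\le2$, and hence
$$|r_u-\bar r_u|\le2\mu_j/5,\qquad|r_u-1|\le6\nu.\tag{9}$$
Consequently, every dial is within $0.04$ of its nominal value, and $\|z\|^2\le4N\epsilon^2<1$. So anchors and available springs are kept, and unreleased samples are deferred, as required.

*Measuring the noise.* Once $\beta_{u1},\dots,\beta_{uj}$ have their final values, define the gap
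$$\Gamma_u^j=1+2\nu-\sum_{i\le j}\delta_i\beta_{ui}-\sqrt{\eta_u}.$$
We claim that at time $t=4j-3$ we have $U=\emptyset$, every dial of an earlier round satisfies a released pin, and
$$r_u-\sqrt{\eta_u}=\Gamma_u^{j-1}\in(0,\delta_{j-1}].$$
This holds for $j=1$. Assuming it for $j$, the round proceeds as follows.

- *Time $t+1$.* Still $U=\emptyset$. Now $\beta_{uj}=1$, so $r_u-\sqrt{\eta_u}=\Gamma_u^{j-1}-\delta_j$.
- *Time $t+2$.* We have $U=\{u:\Gamma_u^{j-1}<\delta_j\}$. By Eqs. 8 and 9, $\beta_{uj}=1$ if $u\notin U$ and $\beta_{uj}>1$ if $u\in U$. So the pin at $1$ is kept exactly when $\Gamma_u^{j-1}>\delta_j$.
- *Time $t+3$.* The nominal value of $\beta_{uj}$ is $1$ if it was pinned and $0$ otherwise. Either way, this value gives $\Gamma_u^j\in(0,\delta_j]$. Since $\bar\rho_{uj}=1$, we have $\bar r_u-\sqrt{\eta_u}=\Gamma_u^j+\mu_j$. By Eq. 9, all units are deferred next.
- *Time $t+4$.* Now $U=\emptyset$, so all dials equal their nominal values. In particular, $\rho_{uj}$ and each unpinned $\beta_{uj}$ satisfy their pins at $0$.

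This proves the claim for $j+1$.

*Running the counter.* At time $4P+2$ we have $U=\emptyset$ and $\zeta_u=1$, and afterwards all dials are pinned. From this time on,
$$r_u-\sqrt{\eta_u}=\Gamma_u^P+\epsilon^2\Big(\tau_u-\sum_{v\in U}W_{uv}r_v\Big).$$
By Eq. 9 and Lemma 3(a), this differs from $\epsilon^2\big(\tau_u-\sum_{v\in U}W_{uv}\big)$ by at most
$$\delta_P+6\nu\epsilon^2\sum_v|W_{uv}|<\kappa\epsilon^2\sum_v|W_{uv}|.$$
By Lemma 3(b), the indicator vector of $U$ at time $4P+2+t$ is $s^t$.

Since $w^*\cdot z/\epsilon=r_o\mathbb 1[o\in U]$, the trigger has residual $3/2$ for the first $t^*\ge2^J$ steps of the counter. Meanwhile the payoff samples are deferred, so the loss is at least $0.9k$.

When $o$ enters $U$, the residual of the trigger is within $6\nu$ of $1/2$, and the trigger is kept. It is then the only kept sample containing $\omega$. So it is fitted exactly and does not affect the other parameters, and $|1-\omega|=2|r_o-1|\le12\nu$. After one more step, the loss is at most $(1+\nu)n_0+(24\nu)^2k\le0.2k$. We stop following the run here, since the loss never increases.

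*Finite $K$.* Fix a kept set that occurs in an ideal run. Discard the parameters that appear in none of its samples, as they are zero for every $K$. Write its pins as $K(B\theta-e)$ and its other residuals as $A\theta-y$. The ticks, permanent springs, anchors and trigger show that $A$ has full column rank.

The ideal fit satisfies $B\theta_\infty=e$ and $A^\top(A\theta_\infty-y)=B^\top\xi$ for some $\xi$. So the error $\Delta=\theta_K-\theta_\infty$ satisfies
$$A^\top A\Delta+K^2B^\top B\Delta=-B^\top\xi .$$
Multiplying by $\Delta^\top$ gives $\|B\Delta\|\le\|\xi\|/K^2$. Also, $\Delta$ lies in the fixed subspace $\{\Delta:A^\top A\Delta\perp\ker B\}$, on which $B$ is injective. Therefore $\|\Delta\|=O(K^{-2})$.

As $K\to\infty$, the loss of any pin therefore tends to $0$ if $\theta_\infty$ satisfies it, and to infinity otherwise. All other losses tend to their ideal values. There are finitely many kept sets, and ties have probability zero. So the probability that the true run follows the ideal run tends to one. We fix $K$ so that it is at least $0.99$ and the bounds on the loss hold. ∎

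### Proof of Theorem 5

Let $n'=n-k$. We use losses of the form
$$\ell_i(\theta)=C+\frac{\|\theta\|^2}{2n'}+\psi_i(\theta),\qquad\|\nabla^2\psi_i\|\le\frac1{3n}.$$
The Hessian condition then holds with $\Lambda=2/(3n')$. The values and gradients of the $\psi_i$ at the origin will be polynomial in $n$. So a polynomial $C$ ensures $\ell_i>1>\eta_i$ everywhere, and $R,H,D,B$ are polynomial too.

Each step therefore keeps the set $S$ of the $n'$ samples with the smallest $\psi_i-\eta_i$. The new model is the unique solution of
$$\theta=-\sum_{i\in S}\nabla\psi_i(\theta).\tag{10}$$

*Controls.* Consider a function bounded by $A$ on a finite set of points at mutual distance at least $h$. It extends to a smooth function that is constant near each point and has Hessian norm at most $C_0A/h^2$, where $C_0\ge1$ is an absolute constant. To see this, add up radial bumps with disjoint supports.

Set $\alpha=1/(3C_0n)$, $\sigma_0=\sqrt{\alpha/2}$ and $\nu=\alpha^2/20$. Write $\theta=(\beta,\sigma,z)\in\mathbb R^p\times\mathbb R\times\mathbb R^N$. We will always have $\beta\in\{0,\dots,Q\}^p$ and $\sigma\in\{0,\sigma_0\}$, for integers $p,Q$ chosen below.

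Each $\psi_i$ is an affine function plus at most one *control*. A control is the extension of either a function of $\beta$ bounded by $\alpha$, or a function of $(\beta,\sigma)$ bounded by $10\nu$. Both kinds satisfy the Hessian bound. Their gradients vanish on the grid, so they do not contribute to Eq. 10 there.

*Construction.* Take the counter of Lemma 3 and rescale it so that $W$ and $\tau$ are multiplied by $\nu/4$. Put $z^0=-\sum_vw_v$ and $F_u(z)=w_u\cdot(z-z^0)-2\tau_u$. The samples are:

- for each $u$, two *counter samples* $u^\pm$ with $\psi=\mp F_u(z)+\xi_{u^\pm}(\beta)$;
- a *reference sample* $*$ with $\psi=-\sigma_0\sigma+\xi_*(\beta)$;
- for each $j\le p$ and $1\le q\le Q$, two *register samples* with $\psi=\mp\big[\frac12(\beta_j-q+1)+\chi_j(\beta,\sigma)\big]$, where $\chi_j=\pm10\nu$ on the grid;
- one sample with $\psi=-1-\frac Q2\sum_j\beta_j$;
- one affine sample, with slope chosen so that $\theta^0=(0,0,z^0)$, and with a constant term large enough that $\psi\ge1$ at every model below;
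- padding samples with $\psi\equiv1$ or $\psi\equiv-1$.

Call a sample *in* if $\psi\le-10\nu$, *out* if $\psi\ge10\nu$, and *contested* if $|\psi|\le2\nu$. Whatever the noise, the policy ranks the in samples first, then the contested ones, and then the out samples.

On the grid, each register pair has one sample in and one out. We choose the padding so that, apart from the counter and reference samples, exactly $n'-N$ samples are in and the rest are out. In each mode below, the kept set consists of these $n'-N$ samples and $N$ of the counter and reference samples. Eq. 10 then has the grid solution
$$\beta_j^{\rm new}=\min\{Q,\ \beta_j+\mathbb 1[\chi_j>0]\},\quad\ \sigma^{\rm new}=\sigma_0\mathbb 1[*\in S],\quad\ z^{\rm new}=\sum_v\big(\mathbb 1[v^+\in S]-\mathbb 1[v^-\in S]\big)w_v .$$
In particular, $|F_u|\le\nu$ throughout.

Thus, at each step, we may increment any coordinates of $\beta$, as an arbitrary function of $(\beta,\sigma)$. We may also select one of three modes, as an arbitrary function of $\beta$.

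- **Reset.** Set $\xi=-\alpha$ for every $u^-$, and $\xi=\alpha$ for every $u^+$ and for $*$. The next model has $\sigma=0$ and $z=z^0$.
- **Test$(i,y)$**, for a counter sample $i$ and $|y|\le\nu$. This is used only when $\sigma=0$ and $z=z^0$. Choose $\xi_i$ so that $\psi_i=y$ there, and set $\xi_*=0$. Set $\xi=-\alpha$ for $N-1$ of the other counter samples and $\xi=\alpha$ for the remaining $N$. Exactly one of $i$ and $*$ is kept. The next model has $\sigma=0$ exactly when $\eta_i-\eta_*>y$.
- **Run.** Set $\xi_*=\alpha$. For each counter sample $i$, set $\xi_i=y_i$, where $y_i\in[-\nu,\nu]$ is an estimate of $\eta_i-\eta_*$ stored in $\beta$.

*Measuring the noise.* Let $P$ be the least integer with $Q^P>4\kappa^{-J-1}$. For each counter sample $i$, we find the first $P$ base-$Q$ digits of $(\eta_i-\eta_*+\nu)/(2\nu)$. Each digit uses three coordinates $(x,x',x'')$ of $\beta$, so $p=6NP$.

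Order the triples by sample and then by digit, and call the first triple with $x''=0$ *active*. We prescribe the following:

- If $x'=x$, use Test to ask whether the digit exceeds $x$, and increment $x'$. The required $y$ depends only on $x$ and the earlier digits.
- If $x'=x+1$, use Reset. Increment $x$ if $\sigma=0$, and increment $x''$ otherwise.
- If no triple is active, use Run and increment nothing.

The controls are arbitrary at all other grid points. Every Test follows a Reset or the start, as required. Almost surely no test is tied, and each triple ends with $x$ equal to its digit and $x'\le Q$. The digits give estimates with
$$|y_i-(\eta_i-\eta_*)|\le2\nu Q^{-P}<\nu\kappa^{J+1}/2.$$

*Running the counter.* Suppose exactly one sample of each pair $v^\pm$ is kept, and let $s_v=\mathbb 1[v^+\in S]$. Then $F_u(z)=2\big((Ws)_u-\tau_u\big)$. The first Run follows a Reset, so it starts from $s=0$.

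If $s=s^t$, Lemma 3 gives $|F_u|\ge\nu\kappa^{J+1}/2$, which exceeds the estimation error. Up to that error, $\psi_{u^\pm}-\eta_{u^\pm}$ equals $-\eta_*\mp F_u$. So exactly one sample of each pair has a value below $-\eta_*$, and it is $u^+$ exactly when $F_u>0$. These $N$ samples are kept, and the new state is $s^{t+1}$. By Lemma 3(c), $T\ge2^J$.

*Size.* Take $Q=\lceil2n/d\rceil$ and $J=\lfloor c_1\sqrt{d\log Q}\rfloor$, with $c_1\le 1$. Since $d\ge\log n$, we have $\log Q=O(d)$. Therefore
$$p+N=O(J+J^2/\log Q)=O(c_1d),\qquad pQ=O(c_1n).$$
If $c_1$ is small enough in terms of $b$ and $n$ is large, then $p+N+1\le d$ and $pQ+N+2\le\min\{k,n'\}$. So the construction fits, with any unused parameters staying at zero, and $J=\Omega\big(\sqrt{d\log(2n/d)}\big)$. ∎
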